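# The cost of transformation invariance in ROC analysis: when is the Wilcoxon test admissible?

Claude

*Autonomous unpublished manuscript*

**Abstract** The receiver operating characteristic (ROC) curve does not depend on the scale of measurement, and statistical procedures for it are often required to share this invariance. We ask whether the requirement costs anything in testing that the curve is the diagonal. Against all curves lying above the diagonal, we prove that every nonrandomized one-sided Wilcoxon–Mann–Whitney test is admissible among all tests, for all sample sizes. The same holds for the normal scores and Savage tests. Against concave curves the answer is different. If the sample sizes are large and proportional, and the size is bounded away from 0 and 1, each of these tests is inadmissible, although no rank test dominates it. A randomized test which is not invariant has exactly the same size and strictly greater power at every concave alternative with positive densities. Tests based on the area or partial area under Pulit's kernel estimator, with bandwidth tending to zero, are inadmissible under the same conditions. The proof gives neither an explicit sample size nor a useful lower bound for the gain.

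**Keywords** ROC curve · Admissibility · Transformation invariance · Rank tests · Likelihood ratio ordering

**Mathematics Subject Classification** 62C15 · 62G10

## 1 Introduction

The ROC curve summarizes how well a diagnostic score separates two populations. Let $X$ and $Y$ be the scores of a healthy and a diseased individual, with continuous distribution functions $F$ and $G$, and let large scores indicate disease. The curve is

$$R(t)=1-G(F^{-1}(1-t)),\qquad t\in[0,1]. \tag{1}$$

The score is uninformative when $R$ is the diagonal. Every cutoff does at least as well as guessing when $R(t)\ge t$ for all $t$. Cutoff rules are the optimal use of the score when $R$ is concave (Pepe 2003; Gneiting and Vogel 2022).

A strictly increasing transformation of the scores leaves $R$ unchanged. Given samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$, the empirical ROC curve has the same property, while the kernel estimator of Lloyd (1998) does not. To combine smoothness with invariance, Pulit (2016) proposed

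$$\hat R_{m,n}(t)=\frac1n\sum_{i=1}^n\mathcal K\left(\frac{t-1+F_m(Y_i)}{h_n}\right), \tag{2}$$

where $F_m$ is the empirical distribution function of the first sample, $\mathcal K$ is the integral of the Epanechnikov kernel $K$, and $h_n$ is a bandwidth. Invariant procedures use only the ranks. It is therefore natural to ask whether the discarded numerical values could give a procedure which is never worse and sometimes better.

We study this question for the most basic inference drawn from an ROC curve, the test that the score is uninformative. The usual statistic is the area under the empirical curve, which is the Wilcoxon–Mann–Whitney statistic (Bamber 1975). The one-sided Wilcoxon test is a locally most powerful rank test (Hoeffding 1951; Lehmann 1953), so its nonrandomized version is admissible among rank tests. Whether it remains admissible when all tests compete is an old question, usually attributed to Lehmann; see the discussion of rank tests in Lehmann and Romano (2005, Sect. 6.9). We know of no earlier answer.

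The closest earlier results concern the estimation of one distribution function. Brown (1988) and Yu (1989) showed that best invariant estimators can be inadmissible for continuous distributions. Cohen and Kuo (1985) and Meeden et al. (1985) proved admissibility results in models which contain the discrete distributions.

In this paper we show that the answer depends on the shape assumed for the ROC curve. Against $R(t)\ge t$, that is, against stochastic ordering, the nonrandomized Wilcoxon test is admissible for all $m$ and $n$. Against concave $R$, that is, against likelihood ratio ordering, it is inadmissible at conventional levels in large proportional samples.

Several of our tools have a history. Making an arbitrary procedure nearly invariant on a well chosen set is an idea of Yu and Chow (1991), and Ramsey's theorem is used for a similar purpose by Moran et al. (1985). The induction in our first proof is in the spirit of stepwise Bayes arguments (Brown 1981). The use of random thresholds to improve on ranks goes back to Blackwell (1951) and Cover (1987).

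In Sect. 2 we state the two theorems. In Sect. 3 we describe the improved test. Section 4 applies the results to the classical rank tests and to estimator (2). The proofs are given in Appendices 1 and 2.

## 2 Main results

Let the two samples be independent, let $F$ and $G$ have positive densities $f$ and $g$ on $\mathbb R$, and put $\ell=g/f$ and $N=m+n$. Denote the pooled order statistics by $z=(z_1<\dots<z_N)$. Let $w_i=1$ if $z_i$ comes from the second sample and $w_i=0$ otherwise. We call $w=w_1\dots w_N$ a *word*. It belongs to the set $\mathcal W$ of words of length $N$ with $n$ ones. The density of $(z,w)$ is

$$m!\,n!\prod_{i=1}^N f(z_i)\,\ell(z_i)^{w_i}. \tag{3}$$

We test $H_0: F=G$ against one of the alternatives

$$H_1:\ R(t)\ge t\text{ for all }t,\ F\ne G;\qquad\qquad H_2:\ R\text{ is concave},\ F\ne G.$$

Thus $H_1$ means $G\le F$, $G\neq F$. The smaller alternative $H_2$ means that $\ell$ has a nondecreasing version which is not constant.

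A test is a Borel function of the data with values in $[0,1]$. Averaging it over permutations within each sample does not change its power, so it may be regarded as a function of $(z,w)$. A *rank test* depends on $w$ only. A test $\phi$ of size $\alpha$ is *admissible* against an alternative if no test of size at most $\alpha$ has power at least that of $\phi$ on the whole alternative and greater somewhere.

Let $U_{(1)}<\dots<U_{(N)}$ be uniform order statistics. For a nondecreasing integrable function $J$ on $(0,1)$, define

$$T_J(w)=\sum_{i=1}^N a_iw_i,\qquad a_i=E\,J(U_{(i)}). \tag{4}$$

The choice $J(u)=u$ gives a multiple of the rank sum $S(w)=\sum_i iw_i$.

**Theorem 1** *Let $m,n\ge1$, let $J$ be nondecreasing and integrable, and let $\phi=1\{T_J>c\}$ have size $\alpha$. Suppose that a test $\phi'$ satisfies $E\phi'\le\alpha$ on $H_0$ and $E\phi'\ge E\phi$ on $H_1$. Then $\phi'=\phi$ almost everywhere. In particular, $\phi$ is admissible against $H_1$.*

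**Remark 1** The test $\phi$ is also admissible in the classical model of all continuous $F$ and $G$. It stays admissible if both densities are required to be real analytic. Both statements are proved in Appendix 1.

For the second theorem, consider a sequence of sample sizes such that

$$N\to\infty,\qquad m/n\to\lambda\in(0,\infty), \tag{M}$$

and rank statistics $T_N(w)$. An *upward move at* $(i,x)$ replaces the letters $10$ at positions $i,i+1$ by $01$, in a word with $x$ zeros before position $i$. It increases $S$ by one. We assume that there are $u_0\in(0,1)$ and $\delta_N>0$ with the following properties.

**(C1)** For every $\eta>0$ there is $\varepsilon>0$ such that, for all large $N$, every upward move with $|i/N-u_0|\le\varepsilon$ and $|x/m-u_0|\le\varepsilon$ increases $T_N$ by an amount in $[(1-\eta)\delta_N,(1+\eta)\delta_N]$.

**(C2)** Under $H_0$, $\operatorname{Var}T_N=o(N^4\delta_N^2)$.

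These conditions say that $T_N$ behaves like the rank sum near one point of the ROC curve. The rank sum itself satisfies them with $\delta_N=1$.

**Theorem 2** *Assume* (M), (C1) *and* (C2). *Let $\phi_N=1\{T_N>c_N\}$ have size $\alpha_N\in[\alpha_0,1-\alpha_0]$, where $\alpha_0>0$ is fixed. Then, for all sufficiently large $N$, there is a test $\phi_N^*$ such that*

$$E\phi_N^*=\alpha_N\ \text{ for every pair in }H_0,\qquad E\phi_N^*>E\phi_N\ \text{ for every pair in }H_2.$$

**Remark 2** The power comparison in Theorem 2 is exact, and the required sample size does not depend on $F$ and $G$. However, it is obtained by compactness and is not explicit. The gain produced by our construction is very small. The theorem shows that invariance has a cost, and is not meant as a practical recommendation.

## 3 Threshold selection

The test $\phi_N^*$ compares the observations with thresholds chosen independently of the data. To describe it we need some notation.

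A *layout* is a sequence $\mathbf j=(j_1,\dots,j_k)$ of positive integers, and its length is $\nu=j_1+\dots+j_k$. A *realization* of the layout consists of a pair $(F,G)$ with nondecreasing $\ell$ and adjacent intervals $C_1<\dots<C_k$ of positive length. For each $b$, draw independently $j_b$ points from $F$ conditioned on $C_b$, and sort all the points as $V_1<\dots<V_\nu$. For a word $w$ of length $\nu$, put

$$\Lambda(w)=E\prod_{i=1}^\nu\ell(V_i)^{w_i}\in(0,\infty). \tag{5}$$

When layouts and words are concatenated, the values of $\Lambda$ multiply. If $\nu=N$ and the intervals cover $\mathbb R$, then (3) gives

$$P\bigl(\text{the word is }w\text{ and each }C_b\text{ contains }j_b\text{ observations}\bigr)=m!\,n!\,\Lambda(w)\prod_{b=1}^k\frac{F(C_b)^{j_b}}{j_b!}. \tag{6}$$

The rank sum is locally optimal among rank statistics because all spacings of a uniform sample have the same mean. A spacing known to contain a threshold tends to be longer, so the rank sum undervalues a move across it. Lemma 2 expresses this by an inequality valid for every nondecreasing $\ell$. Lemma 4 deduces that a certain mixture of words with small rank sums is always at least as likely as a mixture of words with larger rank sums.

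In the proof of Theorem 2 we use this to find a layout $\mathbf j$ of length $N$ and probability distributions $\mu_0,\mu_1$ on $\mathcal W$. They are supported by the acceptance and the rejection region of $\phi_N$, respectively, and $\sum\mu_0\Lambda\ge\sum\mu_1\Lambda$ in every realization. The improved test is

$$\phi_N^*(z,w)=\phi_N(w)+\pi(z)\,[\mu_0(w)-\mu_1(w)], \tag{7}$$

where $\pi(z)$ is the probability that $k-1$ independent standard normal thresholds cut $z$ into groups of sizes $j_1,\dots,j_k$. It takes values in $[0,1]$ and involves no unknown quantities.

## 4 Examples

The Wilcoxon, normal scores and Savage tests correspond to $J(u)=u$, $J(u)=\Phi^{-1}(u)$ and $J(u)=-\log(1-u)$. The following corollary covers all three.

**Corollary 1** *Let $J$ be nondecreasing, square integrable, and continuously differentiable with positive derivative near some point of $(0,1)$. The test $1\{T_J>c\}$ is*

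1. *admissible among all tests against $H_1$, for all $m$, $n$ and $c$;*
2. *admissible among rank tests against $H_2$, for all $m$, $n$ and $c$;*
3. *inadmissible among all tests against $H_2$ for all large $N$, if* (M) *holds and its size stays in $[\alpha_0,1-\alpha_0]$.*

The second assertion is classical. Together with the third, it shows that the loss under concavity is caused by invariance itself and cannot be removed by a better use of the ranks.

Next, let $\gamma\ge0$ be a bounded measurable function on $[0,1]$ which is continuous and positive at some $t_0\in(0,1)$. Consider the weighted area under estimator (2),

$$A_\gamma=\int_0^1\hat R_{m,n}(t)\,\gamma(t)\,dt.$$

The full area and the partial areas are special cases.

**Corollary 2** *Assume* (M) *and $h_n\to0$. If the size of the test $1\{A_\gamma>c_N\}$ stays in $[\alpha_0,1-\alpha_0]$, then the conclusion of Theorem 2 holds for it.*

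## Appendix 1: Proofs of the theorems

*Proof (of Theorem 1)* We may average $\phi'$ over permutations within the samples. Indeed, $\phi$ takes only the values 0 and 1, so if the average equals $\phi$ almost everywhere, then so does $\phi'$. Put $\psi(z,w)=\phi'(z,w)-\phi(w)$.

Call a vector $\xi\in\mathbb R^{\mathcal W}$ *feasible* if $\xi(w)\le0$ when $T_J(w)>c$ and $\xi(w)\ge0$ otherwise. Every $\psi(z,\cdot)$ is feasible. Choose $c'$ strictly separating the values of $T_J$ on the two regions. For feasible $\xi$, all terms of $\sum_w\xi(w)(T_J(w)-c')$ are nonpositive. Hence

$$\xi\text{ feasible},\quad\sum_w\xi(w)=0,\quad\sum_w\xi(w)T_J(w)\ge0\quad\Longrightarrow\quad\xi=0. \tag{8}$$

*Step 1: local conditions.* Convolving $F$ and $G$ with a normal distribution preserves the relations $F=G$, $F\ne G$ and $G\le F$. The convolved densities are positive and converge in $L^1$ as the variance tends to zero. Therefore the inequalities assumed for $\phi'$ extend to densities which may vanish. Letting $G$ be a small shift of $F$ then shows that $E\psi=0$ whenever $F=G$.

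Let $f$ be any density and let $s$ be a bounded function with

$$\int sf=0,\qquad\int_{-\infty}^xsf\le0\quad\text{for all }x. \tag{9}$$

For small $\epsilon>0$, the density $g=f(1+\epsilon s)$ satisfies $G\le F$. Let $Z$ denote the order statistics of $N$ observations from $f$. Using (3) and differentiating at $\epsilon=0$, we obtain

$$E\sum_w\psi(Z,w)=0,\qquad E\sum_w\psi(Z,w)\sum_iw_is(Z_i)\ge0. \tag{10}$$

*Step 2: reduction to finitely many vectors.* Suppose that $\psi$ is not zero almost everywhere, and fix a Lebesgue point $z^*$ with $\psi(z^*,\cdot)\neq0$. Let $\mathcal J$ be the set of vectors $\mathbf j=(j_1,\dots,j_N)$ of nonnegative integers with sum $N$.

For each $M\ge N$, take the sets $A_1<\dots<A_N$ of Lemma 1. For $\mathbf j\in\mathcal J$, let $\psi_{\mathbf j}^M$ be the vector $\psi(z,\cdot)$ at some increasing tuple $z$ having $j_b$ points in each $A_b$. Along a subsequence, $\psi^M_{\mathbf j}\to\psi_{\mathbf j}$ for all $\mathbf j$. The limits are feasible, and $\psi_{(1,\dots,1)}=\psi(z^*,\cdot)\ne0$.

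Let $p=(p_1,\dots,p_N)$ be a positive probability vector. Let $s_1,\dots,s_N$ be bounded nondecreasing functions on $[0,1]$ such that

$$\max_{b<N}\ \sup_u s_b(u)\le\bar s:=\sum_{b=1}^Np_b\int_0^1s_b. \tag{11}$$

Let $f$ spread the mass $p_b/M$ uniformly over a short interval centred at each point of $A_b$. On the interval around the $r$th point of $A_b$, let $s$ equal the mean of $s_b-\bar s$ over $((r-1)/M,r/M)$.

Then (9) holds. Indeed, $s\le0$ on the first $N-1$ groups of intervals. On the last group $s$ is nondecreasing, so the integral in (9) is a convex function of $F(x)$ there, nonpositive at the beginning and zero at the end.

The probability that two observations fall in the same short interval is at most $N^2/M$. In (10), first let the lengths of the intervals tend to zero, using the Lebesgue point property, and then let $M\to\infty$. Writing $P_p(\mathbf j)$ for the multinomial probabilities, the equality in (10) becomes

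$$\sum_{\mathbf j}P_p(\mathbf j)\sum_w\psi_{\mathbf j}(w)=0.$$

This holds for every $p$, so $\sum_w\psi_{\mathbf j}(w)=0$ for each $\mathbf j$. Since every word has $n$ ones, the constant $\bar s$ drops out of the inequality in (10), which becomes

$$\sum_{\mathbf j}P_p(\mathbf j)\sum_w\psi_{\mathbf j}(w)\sum_{i=1}^Nw_i\,\sigma_i(\mathbf j)\ge0. \tag{12}$$

Here, for $i=j_1+\dots+j_{b-1}+r$ with $1\le r\le j_b$, the number $\sigma_i(\mathbf j)$ is the expectation of $s_b$ at the $r$th order statistic of $j_b$ uniform variables.

*Step 3: choice of the alternative.* Let $\mathbf j^*$ be the lexicographically smallest element of $\mathcal J$ with $\psi_{\mathbf j^*}\ne0$, and put $l_b=j_1^*+\dots+j_{b-1}^*$. Assume first that $J$ is bounded, and extend it to $[0,1]$ by its limits. With $U_{(0)}=0$, $U_{(N+1)}=1$ and $a_{N+1}=J(1)$, define

$$s_b(u)=E\,J\bigl((1-u)\,U_{(l_b)}+u\,U_{(l_b+j_b^*+1)}\bigr). \tag{13}$$

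If $j_N^*=0$, put $s_N\equiv a_{N+1}$ instead. These functions are bounded and nondecreasing.

Given $U_{(l_b)}$ and $U_{(l_b+j_b^*+1)}$, the order statistics between them are those of $j_b^*$ uniform variables on the intervening interval. Consequently $\sigma_i(\mathbf j^*)=a_i$ for all $i$.

For $b<N$ we have $s_b\le a_{l_N+1}$. Also $\int s_N\ge a_{l_N+1}$, because for $j_N^*>0$ this integral is the average of $a_{l_N+1},\dots,a_N$. Now replace $s_N$ by $s_N+\eta$, where $\eta>0$, and take $p_b$ proportional to $\theta^{(N+1)^{N-b}}$.

As $\theta\to0$ we have $p_N\to1$, so (11) holds for small $\theta$. Moreover, $P_p(\mathbf j)/P_p(\mathbf j^*)\to0$ for each $\mathbf j$ lexicographically greater than $\mathbf j^*$. The smaller $\mathbf j$ contribute nothing to (12). Dividing (12) by $P_p(\mathbf j^*)$, and letting $\theta\to0$ and then $\eta\to0$, we get

$$\sum_w\psi_{\mathbf j^*}(w)\,T_J(w)\ge0.$$

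The vector $\psi_{\mathbf j^*}$ was not changed by these choices, and the inequality holds for every bounded nondecreasing score function. By truncation it holds for the given integrable $J$. Now (8) yields $\psi_{\mathbf j^*}=0$, a contradiction. ∎

*Proof (of Remark 1)* Step 1 uses the assumed inequalities only for convolutions with a normal distribution, and these have analytic densities.

Suppose next that the inequalities hold for all continuous distributions, and fix continuous $F_0,G_0$. Put $H=(F_0+G_0)/2$ and $Q=H^{-1}\circ\Phi$. The map $Q$ is strictly increasing. The test which applies $\phi'$ to the observations transformed by $Q$ satisfies the assumptions of Theorem 1, so it equals $\phi$ almost everywhere. Both $F_0$ and $G_0$ are images under $Q$ of absolutely continuous distributions. Hence $\phi'=\phi$ almost surely under $(F_0,G_0)$. ∎

*Proof (of Theorem 2)* Take the layout of length $\nu$, the number $\nu_1$ and the distributions $\mu_0,\mu_1$ of Lemma 4. Apply (C1) with $\eta=\nu^{-2}\le1/4$, taking $\varepsilon<\min(u_0,1-u_0)$. Let

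$$I=\{i:|i/N-u_0|\le\varepsilon/2\}.$$

*Step 1: a typical word.* Under $H_0$ the word is uniform on $\mathcal W$. By Chebyshev's inequality, $|c_N-ET_N|\le(\operatorname{Var}T_N/\alpha_0)^{1/2}$. Using (C2) and the law of large numbers for hypergeometric variables, we can choose $w^0\in\mathcal W$ such that

$$T_N(w^0)=c_N+o(N^2\delta_N),$$

and such that the proportion of zeros is $m/N+o(1)$ before $I$ and in each half of $I$.

From now on we consider only words which agree with $w^0$ outside $I$. For large $N$, (C1) applies to every upward move inside $I$ in such a word.

Let $w^\downarrow$ and $w^\uparrow$ be obtained by placing all the ones in $I$ at its lowest and its highest positions, respectively. Each half of $I$ contains a number of zeros and a number of ones of $w^0$ of exact order $N$. Passing from $w^\downarrow$ to $w^0$, and from $w^0$ to $w^\uparrow$, therefore takes a number of upward moves of exact order $N^2$. Thus, for some $\kappa>0$ and all large $N$,

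$$T_N(w^\downarrow)\le c_N-\kappa N^2\delta_N,\qquad T_N(w^\uparrow)\ge c_N+\kappa N^2\delta_N. \tag{14}$$

*Step 2: placing the critical value between the supports.* Reserve the first $\nu$ positions of $I$ for words of length $\nu$ with $\nu_1$ ones. Call an arrangement of the remaining letters of $I$ a *context*. For a given context, let $T^{(0)}$ be the maximum of $T_N$ when the reserved positions carry a word from the support of $\mu_0$. Let $T^{(1)}$ be the corresponding minimum for $\mu_1$.

Two words in the reserved positions are connected by at most $\nu^2$ upward or downward moves. Hence (C1) and Lemma 4(a) give

$$T^{(1)}-T^{(0)}\ge(3-\eta\nu^2)\,\delta_N=2\delta_N. \tag{15}$$

The context with all its ones at the bottom gives words within $O(N)$ moves of $w^\downarrow$. The context with all its ones at the top gives words within $O(N)$ moves of $w^\uparrow$. By (14), $T^{(0)}<c_N$ for the former and $T^{(0)}>c_N$ for the latter.

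These two contexts are connected by upward moves, each of which increases $T^{(0)}$ by less than $2\delta_N$. For the last context on the way with $T^{(0)}\le c_N$, inequality (15) gives

$$T^{(0)}\le c_N<T^{(1)}.$$

*Step 3: the test.* Fix this context and the letters of $w^0$ outside $I$, and regard $\mu_0,\mu_1$ as distributions on $\mathcal W$. They are supported by the acceptance and the rejection region, respectively. Extend the layout to length $N$ by adding a part equal to 1 for each unreserved position.

The new parts multiply $\Lambda$ by a factor common to all words in the two supports. So Lemma 4(b) remains true, with $\rho$ computed from the same two intervals as before.

Define $\phi_N^*$ by (7). By (6), $E\phi_N^*-E\phi_N$ is the expectation, over the ordered normal thresholds, of

$$m!\,n!\prod_b\frac{F(C_b)^{j_b}}{j_b!}\ \sum_w[\mu_0(w)-\mu_1(w)]\,\Lambda(w). \tag{16}$$

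Under $H_0$ we have $\Lambda\equiv1$, and (16) vanishes. Under $H_2$ it is nonnegative, and it is positive whenever $\rho>1$.

Since $\ell$ is nondecreasing and not constant, there is $x_0$ such that $\ell(x)<\ell(x')$ whenever $x<x_0<x'$. If the threshold between the two intervals defining $\rho$ equals $x_0$, then $\rho>1$. By continuity, $\rho>1$ on a nonempty open set of threshold vectors. This set has positive probability, which completes the proof. ∎

*Proof (of Corollary 1)* The first assertion is Theorem 1.

For the second, let $\psi(w)$ be the difference between a competing rank test and the given test. Its size restriction gives $\sum\psi\le0$. For bounded nonconstant $J$, the alternatives $g=f\{1+\epsilon(J(F)-\int J)\}$ belong to $H_2$. Letting $\epsilon\to0$ gives $\sum\psi=0$ and $\sum\psi T_J\ge0$. Truncation extends the inequality to the given $J$, and (8) shows that $\psi=0$.

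For the third assertion, let $J'$ be continuous and positive near $u_0$. An upward move at position $i$ increases $T_J$ by

$$a_{i+1}-a_i=\int_0^1\binom Niu^i(1-u)^{N-i}\,dJ(u).$$

The integrand is $(N+1)^{-1}$ times the density of the beta distribution with parameters $i+1$ and $N-i+1$. For small fixed $\varepsilon$, if $|i/N-u_0|\le\varepsilon$ and $|u-u_0|\ge2\varepsilon$, Hoeffding's inequality bounds it by $u(1-u)$ times a factor exponentially small in $N$. Since $\int u(1-u)\,dJ(u)<\infty$, condition (C1) holds with $\delta_N=J'(u_0)/(N+1)$. Finally,

$$\operatorname{Var}T_J\le\sum_ia_i^2\le N\int_0^1J^2,$$

which gives (C2). ∎

*Proof (of Corollary 2)* Extend $\gamma$ by zero outside $[0,1]$. We have $A_\gamma=n^{-1}\sum_i\chi(F_m(Y_i))$, where

$$\chi(u)=\int_0^1\mathcal K\left(\frac{t-1+u}{h_n}\right)\gamma(t)\,dt,\qquad\chi'(u)=\int_{-1}^1K(y)\,\gamma(1-u+h_ny)\,dy.$$

An upward move at $(i,x)$ changes one of the values $F_m(Y_l)$ from $x/m$ to $(x+1)/m$. Hence (C1) holds with $u_0=1-t_0$ and $\delta_N=\gamma(t_0)/(mn)$.

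Since $0\le\chi'\le\sup\gamma$, changing one observation changes $A_\gamma$ by $O(1/N)$. The Efron–Stein inequality gives $\operatorname{Var}A_\gamma=O(1/N)$. As $N^4\delta_N^2$ has a positive limit, (C2) follows. ∎

## Appendix 2: Some useful lemmas

We use two classical results.

*The product Ramsey theorem* (Graham et al. 1990, Sect. 5.1). Fix $j_1,\dots,j_N$, an integer $M$ and a number of colours. Colour all sequences consisting of a $j_b$-element subset of $B_b$ for each $b\le N$. If the finite sets $B_b$ are large enough, they have $M$-element subsets on which the colouring is constant.

*The Hausdorff moment theorem* (Hildebrandt and Schoenberg 1933). Suppose that an array $(y_{\mathbf a})$, $\mathbf a\in\{0,1,\dots\}^d$, is nonnegative and remains nonnegative after any number of operations $y_{\mathbf a}\mapsto y_{\mathbf a}-y_{\mathbf a+e_k}$. Then $y_{\mathbf a}=\int x^{\mathbf a}\,d\pi(x)$ for a finite measure $\pi$ on $[0,1]^d$.

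**Lemma 1** *Let $\psi$ be a bounded Borel map from $\{z_1<\dots<z_N\}$ to $\mathbb R^{\mathcal W}$, equipped with the maximum norm, and let $z^*$ be a Lebesgue point of $\psi$. For every $M\ge N$ there are $M$-element sets $A_1<\dots<A_N$ such that the following holds for increasing $N$-tuples from their union.*

*(a) Every tuple is a Lebesgue point of $\psi$.*

*(b) If $z$ and $z'$ have the same number of points in each $A_b$, then $\|\psi(z)-\psi(z')\|\le1/M$.*

*(c) If $z$ has one point in each $A_b$, then $\|\psi(z)-\psi(z^*)\|\le1/M$.*

*Proof* Partition the range of $\psi$ into finitely many sets of diameter at most $1/M$, and use them as colours. Apply the product Ramsey theorem successively to all vectors of counts. This gives $M'$ such that any sets $B_1<\dots<B_N$ of size $M'$ contain $M$-element subsets satisfying (b).

Let $B_b$ consist of $M'$ independent uniform points in $(z_b^*-\epsilon,z_b^*+\epsilon)$. Almost surely, all increasing tuples from the union are Lebesgue points. Since $z^*$ is a Lebesgue point, the probability that one of the $(M')^N$ tuples in $B_1\times\dots\times B_N$ violates (c) tends to zero with $\epsilon$. Thus suitable sets exist. ∎

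Put

$$(\beta_1,\dots,\beta_9)=(4,-12,20,-20,15,-20,20,-12,4),\qquad\text{so that}\quad\sum_{k=1}^9\beta_k=-1. \tag{17}$$

**Lemma 2** *(a) In every realization of the layout $(5)$,*

$$\Lambda(11000)\le\Lambda(10100)\le24\,\Lambda(11000).$$

*(b) In a realization of the layout $(6,6)$, let $u_r$, $0\le r\le9$, be the value of $\Lambda$ at the word whose only one is at position $r+2$. Then $0<u_0\le\dots\le u_9$, and*

$$\sum_{k=1}^9\beta_kq^{-k}(u_k-u_{k-1})\ge0\qquad\text{for every }q>0.$$

*Proof* (a) The first inequality follows from the monotonicity of $\ell$. Let $L(x)$ be the value of $\ell$ at the $(1-x)$-quantile of $F$ conditioned on the interval, so that $L$ is nonincreasing. The joint densities of uniform order statistics give

$$\Lambda(11000)=20\iint_{0<y<x<1}L(x)L(y)\,y^3\,dy\,dx\ge5\int_0^1L(x)^2x^4\,dx$$

and

$$\Lambda(10100)=60\iint_{0<y<x<1}L(x)L(y)(x-y)y^2\,dy\,dx\le60\int_0^1L(x)x^2\left(\frac1x\int_0^xL(y)y^2\,dy\right)dx.$$

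By the Cauchy–Schwarz inequality and Hardy's inequality, the last expression is at most $120\int_0^1L(x)^2x^4\,dx$.

(b) We have $u_r=E\,\ell(V_{r+2})$, which is nondecreasing in $r$ and linear in $\ell$. It therefore suffices to consider the indicator of a half-line $(v,\infty)$ in place of $\ell$. Then $u_k-u_{k-1}$ is the probability that exactly $k+1$ of the twelve points are below $v$.

If $v$ is the $y$-quantile of $F$ conditioned on $C_1$, the number of such points is binomial with parameters $6$ and $y$. With $x=q(1-y)/y$, the sum in question equals

$$15q^{-5}y^6(1-8x+20x^2-16x^3+4x^4)=15q^{-5}y^6(1-4x+2x^2)^2.$$

If $v$ is the $y$-quantile in $C_2$, the number is 6 plus such a binomial variable. The sum is then $15q^{-5}(1-y)^6(1-4x+2x^2)^2$, with $x=y/(q(1-y))$. The endpoints follow by continuity, and for $v$ outside $C_1\cup C_2$ the sum is zero. ∎

For $\mathbf v=(v_0,\dots,v_9)\in\mathbb Z^{10}$, write $\Sigma\mathbf v=\sum_kv_k$ and $|\mathbf v|=\sum_k|v_k|$. Let $e_0,\dots,e_9$ be the unit vectors, and put $\nabla_kL(\mathbf v)=L(\mathbf v+e_k)-L(\mathbf v)$.

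**Lemma 3** *For all sufficiently large $M$, no real function $L$ on $Q_M=\{-M,\dots,M\}^{10}$ has all the following properties, each being required whenever its arguments lie in $Q_M$.*

*(i) $\nabla_{k_1}\cdots\nabla_{k_r}L\ge0$ for all $r\ge1$ and all $k_1,\dots,k_r$.*

*(ii) $\nabla_kL(\mathbf v+e_0)\le24\,\nabla_kL(\mathbf v)$ for all $k$.*

*(iii) $\sum_{k=1}^9\beta_kq^{-k}\,\nabla_kL(\mathbf v+e_1+\dots+e_{k-1})\ge0$ for all $q>0$.*

*(iv) $L(\mathbf v)<0$ if $\Sigma\mathbf v\le0$, and $L(\mathbf v)>0$ if $\Sigma\mathbf v\ge1$.*

*Proof* Suppose that such functions exist for arbitrarily large $M$. Put $\omega=\sum_k\nabla_kL$ and $\zeta=-L(-M,\dots,-M)>0$. By (i) and (ii), $\omega$ is nondecreasing in every coordinate and $\omega(\mathbf v+e_0)\le24\,\omega(\mathbf v)$.

Let $D=\{\mathbf v:\Sigma\mathbf v=0,\ |\mathbf v|\le M/2\}$ and take $\mathbf v\in D$. An increasing lattice path from $(-M,\dots,-M)$ through $\mathbf v$ to $\mathbf v+e_0$ has $10M+1$ steps. Each step increases $L$ by at most $\omega(\mathbf v)$, and $L(\mathbf v+e_0)>0$. On the other hand, $\nabla_kL(\mathbf v-e_0)\le\zeta$ for every $k$, by (iv) and monotonicity. Therefore

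$$\frac{\zeta}{10M+1}\le\omega(\mathbf v)\le240\,\zeta,\qquad\mathbf v\in D. \tag{18}$$

Let $\mathbf v^*$ maximize $\omega(\mathbf v)\exp(-|\mathbf v|/\sqrt M)$ over $D$. Comparison with $\mathbf v=0$ and (18) give $|\mathbf v^*|=O(\sqrt M\log M)$. Hence, for fixed $\mathbf v$ with $\Sigma\mathbf v=0$, we have $\omega(\mathbf v^*+\mathbf v)\le(1+o(1))\,\omega(\mathbf v^*)$. Moving along $e_0$, we obtain for every fixed $\mathbf v$

$$\omega(\mathbf v^*+\mathbf v)\le(1+o(1))\,24^{\max(\Sigma\mathbf v,0)}\,\omega(\mathbf v^*).$$

Also $-\omega(\mathbf v^*)\le L(\mathbf v^*)\le0$, by (iv). Thus a subsequence of the functions $L(\mathbf v^*+\cdot)/\omega(\mathbf v^*)$ converges pointwise on $\mathbb Z^{10}$. The limit $L_\infty$ satisfies (i)–(iii) and is nonpositive where $\Sigma\mathbf v\le0$. The functions $d_k=\nabla_kL_\infty$ satisfy

$$\sum_kd_k(0)=1,\qquad0\le d_k(\mathbf v)\le24^{\max(\Sigma\mathbf v,0)}. \tag{19}$$

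By (i) and the Hausdorff moment theorem, for each $k$ and $\mathbf v$ there is a measure $\pi$ on $[0,1]^{10}$ with

$$d_k(\mathbf v-\mathbf a)=\int x^{\mathbf a}\,d\pi(x)\qquad\text{for all }\mathbf a\ge0. \tag{20}$$

In particular, for $i\ne l$,

$$d_k(\mathbf v-2e_i)-2d_k(\mathbf v-e_i-e_l)+d_k(\mathbf v-2e_l)=\int(x_i-x_l)^2\,d\pi\ge0.$$

So $d_k$ is convex on every lattice line with direction $e_i-e_l$. By (19) it is bounded on that line, and hence constant. It follows that $d_k(\mathbf v)=f_k(\Sigma\mathbf v)$ for some function $f_k$.

On a line with direction $e_i-e_l$ and $\Sigma\mathbf v=s\le0$, the function $L_\infty$ has the constant increment $f_i(s-1)-f_l(s-1)$. Since it is nonpositive on the whole line, this increment is zero. Thus all the $f_k$ coincide on the negative integers. Denote their common value by $f(s)$.

By (ii) and (19), $10f(s)\ge24^s>0$ for $s<0$. The function $f$ is nondecreasing by (i), and log-convex by (20) and the Cauchy–Schwarz inequality. Therefore $f(s+1)/f(s)$ has a finite limit $q\ge1$ as $s\to-\infty$.

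Apply (iii) with this $q$ at $\mathbf v=se_0$, divide by $f(s)$, and let $s\to-\infty$. We get

$$0\le\sum_{k=1}^9\beta_kq^{-k}q^{k-1}=-\frac1q,$$

a contradiction. ∎

**Lemma 4** *There are a layout of some length $\nu$ whose last two parts equal 1, an integer $\nu_1$, and probability distributions $\mu_0,\mu_1$ on the words of length $\nu$ with $\nu_1$ ones, with the following properties.*

*(a) $S(w')\ge S(w)+3$ whenever $\mu_0(w)>0$ and $\mu_1(w')>0$.*

*(b) In every realization,*

$$\sum_w\mu_0(w)\Lambda(w)\ge\rho\sum_w\mu_1(w)\Lambda(w),$$

*where $\rho\ge1$ is the conditional mean of $\ell$ under $F$ on the last interval, divided by that on the preceding interval.*

*Proof* Fix $M$ for which Lemma 3 holds. Concatenate $2M$ units of type A and $20M$ units of type B, defined as follows.

- A unit of type A has the one-part layout of Lemma 2(a). Its states 0 and 1 are the words $11000$ and $10100$.
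- A unit of type B has the layout $(6,6)$. Its states $0,\dots,9$ are the words of Lemma 2(b).

An assignment of states to all units defines a word. All these words have the same number of ones, and raising one state by one increases $S$ by one.

Say that an assignment has *profile* $\mathbf v\in Q_M$ if $M+v_0$ units of type A are in state 1 and, for $1\le k\le9$, exactly $2M(10-k)+v_k$ units of type B are in states at least $k$. Every $\mathbf v\in Q_M$ is a profile. For an assignment with this profile, $S=S_0+\Sigma\mathbf v$, with a constant $S_0$. Let $\Omega$ be the set of assignments with profiles in $Q_M$.

Consider two convex cones of functions on $\Omega$. The cone $\mathcal C$ consists of the functions

$$\lambda_1\Lambda_1+\dots+\lambda_r\Lambda_r-\kappa,$$

where $\lambda_i\ge0$, $\kappa\in\mathbb R$, and the $\Lambda_i$ come from realizations of the layout. The open cone $\mathcal O$ consists of the functions which are negative where $S\le S_0$ and positive where $S>S_0$. We claim that these cones are disjoint.

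Suppose that a function belongs to both. Average it over all permutations of the units of each type. The average depends only on the profile, so it defines a function $L$ on $Q_M$, and $L$ satisfies Lemma 3(iv). Up to an additive constant, the average is a nonnegative combination of products with one factor for each unit. Every factor has the properties in the corresponding part of Lemma 2. We check (i)–(iii).

For (i), take an assignment with profile $\mathbf v$. It has $M-v_0$ units of type A in state 0, and at least $M-v_k$ units of type B in state $k-1$. Any mixed difference of $L$ with arguments in $Q_M$ can therefore be computed by raising *distinct* units by one state each. In every product, this replaces the corresponding factors by their nonnegative increments.

For (ii), compute $\nabla_kL$ with one unit and realize the step $e_0$ with another unit, of type A. By Lemma 2(a), this step multiplies each product by at most 24.

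For (iii), take a unit of type B in state 0 and let it run through its ten states, with the other units fixed. The profiles are $\mathbf v+e_1+\dots+e_r$, $0\le r\le9$, and Lemma 2(b) gives the inequality.

This contradicts Lemma 3, and the claim is proved.

By the separating hyperplane theorem there is a nonzero $\xi\in\mathbb R^\Omega$ whose scalar product is nonnegative with $\mathcal C$ and nonpositive with $\mathcal O$. The first property gives $\sum\xi=0$ and $\sum\xi\Lambda\ge0$ in every realization. The second gives $\xi\ge0$ where $S\le S_0$ and $\xi\le0$ where $S>S_0$.

Normalize the positive and negative parts of $\xi$ to probability distributions $\tilde\mu_0$ and $\tilde\mu_1$. They are supported by $\{S\le S_0\}$ and $\{S\ge S_0+1\}$, respectively, and

$$\sum\tilde\mu_0\Lambda\ge\sum\tilde\mu_1\Lambda\qquad\text{in every realization}. \tag{21}$$

Finally, concatenate four copies of this layout and append two parts equal to 1. Let $\mu_0$ be the distribution of four independent words from $\tilde\mu_0$ followed by $01$. Let $\mu_1$ be that of four independent words from $\tilde\mu_1$ followed by $10$. The rank sums differ by at least $4-1=3$, which proves (a). Since $\Lambda$ is multiplicative, (21) applies to each of the four copies, and the last two letters contribute the ratio $\rho$. This proves (b). ∎
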